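# Repeated Mechanisms With Privately Learned Preferences: Optimal Rates for Regret and Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an arbitrary allocation mechanism run for $T$ rounds among agents who learn their own values from private bandit feedback. Strategyproofness in one round does not protect the repeated market, because an agent can profit from controlling what its rivals learn. We determine the cost of learning in the Bayesian model, for $K$ items and a quota of $Q$ items per agent. If the mechanism is strategyproof and the priors are independent, it can be left unchanged while each agent reports a Thompson sample. Every round then has exactly the full-information outcome distribution, and each agent's regret and gain from deviating are at most $10\sqrt{QKT}$. For $Q=1$, both rates are optimal over all protocols without side payments. If the mechanism is only Bayesian incentive compatible, the optimal rate becomes $\widetilde\Theta(K^{1/3}T^{2/3})$, and if the priors are correlated it becomes $\Theta(T)$. In finite environments with independent priors, budget-balanced side payments give an exact equilibrium with regret $10\sqrt{QKT}$ for every rule.

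## 1. Introduction

Strategyproof mechanisms allocate advertising slots, school seats and computing resources. Their guarantee is that a participant does best by stating its preferences, which presumes that it knows them. On many platforms, a participant discovers the value of an item only by receiving it, and nobody else sees the result. An allocation then determines what each participant learns, and therefore what it reports later. This creates manipulations that do not exist in a single round.

Existing solutions treat one mechanism at a time. For VCG, Kandasamy et al. (2023) bound the agents' regret and the gain from misreporting by $\widetilde O(T^{2/3})$. For deferred acceptance, Liu et al. (2020) bound the gain in terms of preference gaps, and the bound is vacuous when the gaps are small. The dynamic pivot mechanism (Bergemann & Välimäki, 2010) is exactly truthful, but it needs money and implements only the efficient rule. To our knowledge, the general question is open: *which mechanisms can be run among learning agents while preserving both their payoffs and their incentives, and at what rate?* We answer it in the Bayesian model.

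Our first result covers every strategyproof mechanism, with or without money. Suppose each agent reports a sample from the posterior of its own type. Then no agent can change the distribution of the reports it faces, even if it knows its own type and sees everybody's past rewards. Regret and the gain from deviating are both $O(\sqrt{QKT})$, with no dependence on gaps or on the number of agents.

Our second result is that both rates are optimal. In particular, a protocol without side payments may have to tolerate a gain of order $\sqrt{KT}$ just to keep regret sublinear.

Our third group of results shows what each assumption contributes. The table gives the minimax value of the larger of regret and gain, for $Q=1$ and no side payments.

| Target rule | Priors | Rate | Theorems |
|---|---|---|---|
| Strategyproof | independent | $\Theta(\sqrt{KT})$ | 5.2–5.4 |
| Bayesian incentive compatible, explorable in $K$ rounds | independent | $\widetilde\Theta(K^{1/3}T^{2/3})$ | 6.1, 6.2 |
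| Strategyproof | correlated | $\Theta(T)$ | 6.4 |

All guarantees are in expectation over a correctly specified prior. They do not contradict the worst-case $T^{2/3}$ lower bound for VCG. Theorem 6.4 shows that no prior-free version can hold for general mechanisms.

Section 2 sets up the model and Section 3 explains the difficulties. Section 4 gives the algorithm, Sections 5 and 6 state the results, and Section 7 applies them. Section 8 reviews earlier work. Proofs are in the supplement.

## 2. Problem

**Notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. For a vector $x$ and a set $A$ of coordinates, $x(A)=\sum_{k\in A}x_k$.

### 2.1. Environment

**(I) Participants.** There are $N$ agents and $K$ items. Agent $i$ has a type $\theta_i$ in a Borel set $\Theta_i\subseteq[0,1]^K$, where $\theta_{ik}$ is its mean reward from item $k$. Nobody observes the types. Except in Section 6.3, they are independent, with $\theta_i\sim\pi_i$. The coordinates of one type may be correlated.

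**(II) Outcomes and Quota.** An outcome $o=(A_i,p_i)_{i\in[N]}$ gives each agent a bundle $A_i\subseteq[K]$ with $|A_i|\le Q$ and charges it $p_i$. Payments are nonnegative and bounded. The set of feasible outcomes is arbitrary. An environment is *without money* if all feasible payments are zero.

**(III) Target Rule.** A rule $M$ maps each report profile $b\in\prod_i\Theta_i$ measurably to a distribution over feasible outcomes. Define
$$v_i(\theta_i;b)=\mathbb E_{o\sim M(b)}[\theta_i(A_i)-p_i],\qquad u_i=\mathbb E\,v_i(\theta_i;\theta).$$
Thus $u_i$ is agent $i$'s expected utility in one round with full information.

**Definition 1 (Strategyproof).** $M$ is strategyproof if $v_i(\theta_i;\theta_i,b_{-i})\ge v_i(\theta_i;b_i,b_{-i})$ for all $i$, $\theta_i$ and $b$.

**Definition 2 (Bayesian incentive compatible).** $M$ is BIC if the same inequality holds after averaging over $b_{-i}\sim\bigotimes_{j\ne i}\pi_j$.

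**(IV) Feedback.** The $s$-th time agent $i$ receives item $k$, it privately observes a reward $Y_{iks}\in[0,1]$ with mean $\theta_{ik}$. Given the types, rewards are independent and have known densities $f(\cdot\mid\theta_{ik})$ with respect to a fixed measure. Our lower bounds use Bernoulli rewards.

### 2.2. Policy

**(V) Protocol.** In each round $t\in[T]$, the platform exchanges messages with the agents and selects a feasible outcome $o_t$. A protocol specifies the platform's behavior and prescribes a strategy to each agent. A strategy may depend on the agent's own bundles, payments, rewards and received messages. Protocols may be randomized and may depend on $T$ and the prior. *Side payments*, meaning transfers beyond those in $o_t$, are allowed only in Section 6.2.

**(VI) Regret.** Let $U_i=\mathbb E\sum_t[\theta_i(A_{i,t})-p_{i,t}]$ when all agents follow the protocol. The Bayesian regret of agent $i$ is
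$$R_i=Tu_i-U_i .$$

**(VII) Gain.** The gain $G_i$ is the supremum, over agent $i$'s strategies, of its expected total utility minus $U_i$, when the others follow the protocol. The prescribed strategies form a Bayes–Nash equilibrium exactly when every $G_i$ is zero.

## 3. Challenges and Solutions

**Challenge 1: How can an agent be protected from errors that its rivals have no reason to correct?** A losing bidder need not learn its value precisely, yet its bid sets the winner's price. In a matching market, a nearly indifferent agent can decide which item another agent receives. Forced exploration is expensive in the first case and may be useless in the second. We therefore do not ask for accurate reports. We ask only that the reports have the same distribution as the types, which posterior samples do at every sample size.

**Challenge 2: How can an agent be stopped from steering what the others learn?** A deviator can choose, adaptively, which observations its rivals receive. Their posteriors, however, remain martingales under every such choice. On average, the deviator faces the same reports whatever it does. Its problem then reduces to a single round, where strategyproofness applies.

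## 4. Algorithms

### 4.1. Algorithm Description

Decentralized Thompson Sampling (DTS) starts from $\pi_{i,1}=\pi_i$ and repeats three steps.

**Step 1: Sampling Stage.** Each agent independently draws $b_{i,t}\sim\pi_{i,t}$ and reports it.

**Step 2: Allocation Stage.** The platform draws $o_t\sim M(b_t)$.

**Step 3: Updating Stage.** Agent $i$ observes its rewards $(y_k)_{k\in A_{i,t}}$ and sets
$$\pi_{i,t+1}(d\theta_i)\propto\pi_{i,t}(d\theta_i)\prod_{k\in A_{i,t}}f(y_k\mid\theta_{ik}).$$

The platform calls $M$ once per round and keeps no state. An agent needs only its own prior and rewards. Nobody needs to know $T$.

### 4.2. Manipulable Optimism

Upper confidence bounds cannot replace the samples. Consider a second-price auction in which agent 1 has known value $3/4$. Agent 2 has value $1/4$ or $1$ with equal probability. After $s$ wins it bids $\min(1,I_s)$, where $I_0=1$, $I_s=\widehat\mu_s+\sqrt{2\ln T/s}$, and $\widehat\mu_s$ is its empirical mean. Ties go to agent 2.

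If agent 1 bids truthfully, agent 2 wins until its index first falls below $3/4$, and the index then stops changing. This requires $s>2\ln T$, where consecutive indices differ by $O(1/\ln T)$. Agent 1 therefore pays almost its full value. It earns $O(T/\ln T)$, against a benchmark of $T/4$.

Suppose instead that agent 1 bids zero for $\lceil\sqrt T\rceil$ rounds and then bids truthfully. When $\theta_2=1/4$, the index is then $1/4+o(1)$ with high probability. Agent 1 earns $T/4-o(T)$. Both its regret and its gain are linear in $T$.

## 5. Properties of DTS: Outcomes, Regret and Incentives

### 5.1. Outcome Distribution

**Theorem 5.1.** *For every rule $M$ and every round $t$, the outcome $o_t$ of DTS has the same distribution as a draw from $M(\theta)$ with $\theta\sim\bigotimes_i\pi_i$.*

*Proof.* See Appendix A. ∎

*Remark.* Any objective that depends only on outcomes has zero Bayesian regret. Examples are revenue, load, and the share of seats given to a group.

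### 5.2. Bayesian Regret Upper Bound

**Theorem 5.2.** *For every rule $M$, DTS satisfies $R_i\le10\sqrt{QKT}$ for every agent $i$.*

*Proof.* Given the history, the realized bundle and the benchmark bundle have the same distribution. We can therefore compare both with one confidence index. Appendix B bounds the two resulting errors. ∎

### 5.3. Incentive-Compatibility

**Theorem 5.3.** *Let $M$ be strategyproof, and let all agents other than $i$ follow DTS. Let agent $i$ use any strategy, even one that depends on $\theta_i$ and on all past reports, outcomes and rewards. Then, for every $t$,*
$$\mathbb E[\theta_i(A_{i,t})-p_{i,t}\mid\theta_i]\le\mathbb E[v_i(\theta_i;\theta)\mid\theta_i].$$
*Consequently $G_i\le R_i\le10\sqrt{QKT}$.*

*Proof.* See Appendix A. ∎

*Remark.* For a strategyproof rule, the proof also gives
$$R_i=\sum_t\mathbb E\Big[\max_{b'}v_i(\theta_i;b',b_{-i,t})-v_i(\theta_i;b_t)\Big].$$
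The quantity in brackets is always nonnegative. So the regret bound also controls an agent's shortfall against the reports it actually faced.

### 5.4. Lower Bounds

**Theorem 5.4.** *Let $J\ge8$ and $T\ge J$. There is an environment without money, with two agents, $Q=1$, $K=J+1$ and independent priors, in which the target rule is serial dictatorship and every protocol satisfies:*

*(a) $R_1\ge\sqrt{JT}/96$;*

*(b) if $\max_iR_i\le T/24$, then $G_1\ge\sqrt{JT}/192$.*

*Proof.* See Appendix C. ∎

*Remark.* By (b), the slack in Theorem 5.3 cannot be removed in general, even by a centralized protocol that accepts much larger regret.

## 6. Beyond Strategyproofness and Independence

### 6.1. Bayesian Incentive Compatible Rules

A BIC rule relies on each agent's ignorance of the other types. Repeated allocations reveal those types, so the platform must finish exploring before it responds to reports.

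Call the environment *explorable in $L$ rounds* if some list of $L$ feasible outcomes with zero payments gives each agent every item that it can receive under $M$.

**Theorem 6.1.** *If $M$ is BIC and the environment is explorable in $L\le T$ rounds, some protocol satisfies, for every $i$,*
$$\max(R_i,G_i)\le3Q\,\big(L\ln(K+1)\big)^{1/3}T^{2/3}.$$

**Theorem 6.2.** *Let $J\ge2$ be even and $T\ge J$. There is an environment without money, with three agents, $Q=1$, $K=L=2J$, independent priors and a BIC rule, in which every protocol with*
$$\max_iR_i\le J^{1/3}T^{2/3}/4096$$
*has $G_1\ge T/16$.*

*Proof.* Appendix D proves both theorems. ∎

### 6.2. Exact Equilibrium With Side Payments

**Theorem 6.3.** *Suppose $N\ge2$, the type sets and the outcome set are finite, and rewards are Bernoulli with means in $(0,1)$. For every rule $M$ there is a protocol with side payments such that:*

*(a) $G_i=0$ and $R_i\le10\sqrt{QKT}$ for every $i$, with side payments included in the utilities;*

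*(b) every $o_t$ has the distribution in Theorem 5.1;*

*(c) side payments sum to zero in every round, and each agent's net side payment has mean zero.*

*Proof.* See Appendix E. ∎

*Remark.* This is an existence result. The construction solves linear programs of exponential size, and we do not bound individual side payments.

### 6.3. Correlated Priors

**Theorem 6.4.** *For every $T\ge2$, there is an environment without money, with three agents, two items, $Q=1$ and a correlated prior, in which the target rule is serial dictatorship and every protocol has*
$$\max_i\max(R_i,G_i)\ge T/36-2 .$$

*Proof.* See Appendix F. ∎

*Remark.* A guarantee valid at every type profile would hold under every prior. So this theorem also rules out sublinear prior-free guarantees.

## 7. Two Examples

**Example 1 (Optimal auction).** Let $M$ be Myerson's (1981) optimal single-item auction, which is strategyproof. Under DTS, every round earns the seller the expected revenue of that auction with fully informed bidders. Each bidder's regret and gain are at most $10\sqrt T$, however many bidders there are.

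**Example 2 (Stable matching).** Let $M$ be agent-proposing deferred acceptance with unit-demand agents and fixed priorities, capacities and tie-breaking. It is strategyproof (Dubins & Freedman, 1981; Roth, 1982). Each agent's Bayesian agent-optimal stable regret and its gain are at most $10\sqrt{KT}$. No minimum gap is needed, and the stable matching need not be unique. When proposers have larger quotas, the rule is not strategyproof, but Theorems 5.1 and 5.2 still apply.

## 8. Related Works

**Mechanisms With Unknown Values.** Nazerzadeh et al. (2008) give an asymptotically truthful auction for agents who report realized rewards. The closest model to ours is that of Kandasamy et al. (2023), who treat VCG without a prior. Bergemann & Välimäki (2010) and Athey & Segal (2013) implement the efficient dynamic policy exactly, using money. Iyer et al. (2014) analyze auctions among learning bidders through a mean-field approximation. In pay-per-click auctions (Babaioff et al., 2009, 2010; Devanur & Kakade, 2009), the rates $\sqrt T$ and $T^{2/3}$ also arise, but there agents know their values and the platform observes the feedback.

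**Matching Markets With Unknown Preferences.** Liu et al. (2020) and Kong & Li (2024) prove regret and incentive guarantees that depend on preference gaps. Li, Cheng & Dai (2024) pass posterior samples through deferred acceptance with quotas. They apply the decomposition of Russo & Van Roy (2014) to a stable matching benchmark and obtain a square-root Bayesian bound on total regret. Their incentive bound depends on gaps. Appendix B uses the same decomposition with an arbitrary rule as the benchmark.

**Thompson Sampling.** The algorithm is due to Thompson (1933). Our removal of the logarithmic factor follows Bubeck & Liu (2013), with a different index. Sellke & Slivkins (2021) study the incentives of myopic agents who receive Thompson samples as recommendations. Barnea et al. (2026) study strategic collaboration in bandits, and Abe et al. (2026) study Thompson sampling in zero-sum games.

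**Reductions That Preserve Distributions.** Hartline & Lucier (2010), Hartline et al. (2011) and Bei & Huang (2011) decouple incentives in static problems by replacing each type with a surrogate that has the same distribution. Theorem 6.3 is a sequential form of that idea. Its duality is that of causal optimal transport (Backhoff et al., 2017), and it balances the budget in the manner of Athey & Segal (2013).

## 9. Conclusion and Future Work

With independent priors, every strategyproof mechanism can be run among learning agents at the rate of a single-agent bandit, in both regret and incentives. Without side payments, that rate is lost if strategyproofness is weakened to BIC or if independence is dropped.

Two questions remain. The environment in Theorem 5.4 forbids withholding items, so exact equilibrium without money may still be possible when items can be withheld. It is also open whether Theorem 6.3 has a polynomial-time version.

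---

# Supplement

Appendices A and B analyze DTS, and Appendix C proves the matching lower bounds. Appendices D, E and F treat BIC rules, side payments and correlated priors. We use three standard facts.

- **Hoeffding's maximal inequality.** If $S_s$ are the partial sums of independent centered variables, each with range of length at most one, then $\mathbb P(\max_{s\le n}S_s\ge u)\le e^{-2u^2/n}$ for $u\ge0$.
- **Pinsker's inequality.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Bernoulli divergence.** $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## A. Posterior Invariance

Let $H_t$ record all reports, outcomes and rewards before round $t$. Let $D$ be empty or consist of one agent, who plays any strategy allowed in Theorem 5.3 using an independent random seed $\xi$. The agents outside $D$ follow DTS. Put $\mathcal G_t=\sigma(\theta_D,\xi,H_t)$, omitting $\theta_D$ and $\xi$ when $D$ is empty.

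**Lemma A.1.** *Given $\mathcal G_t$, the types $(\theta_j)_{j\notin D}$ have distribution $\bigotimes_{j\notin D}\pi_{j,t}$. So do the reports $(b_{j,t})_{j\notin D}$.*

*Proof.* The claim about reports is Step 1. We prove the claim about types by induction. At $t=1$ it is the independence of the priors.

Given $\mathcal G_t$ and all types, the distribution of $(b_t,o_t)$ depends only on $\mathcal G_t$. Conditioning on $(b_t,o_t)$ therefore leaves the distribution of the types unchanged. The round's rewards then have likelihood
$$\prod_j\prod_{k\in A_{j,t}}f(y_{jk}\mid\theta_{jk}).$$
The factor for the agent in $D$ does not involve the other types, and each remaining factor involves only one of them. Bayes' rule gives the product of the updates in Step 3. ∎

**Proof of Theorem 5.1.** Take $D=\emptyset$. The profiles $b_t$ and $\theta$ have the same distribution given $H_t$, and hence unconditionally. Now apply $M$. ∎

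**Proof of Theorem 5.3.** Take $D=\{i\}$. Then
$$
\begin{aligned}
\mathbb E[\theta_i(A_{i,t})-p_{i,t}\mid\mathcal G_t]
&=\mathbb E[v_i(\theta_i;b_{i,t},b_{-i,t})\mid\mathcal G_t]\\
&\le\mathbb E[v_i(\theta_i;\theta_i,b_{-i,t})\mid\mathcal G_t]\\
&=\mathbb E[v_i(\theta_i;\theta_i,\theta_{-i})\mid\mathcal G_t].
\end{aligned}
$$
The inequality is strategyproofness, and the last equality is Lemma A.1. Conditioning on $\theta_i$ alone gives the first claim.

Summing over rounds shows that every strategy earns at most $Tu_i$. Hence $G_i\le R_i$, and Theorem 5.2 gives the numerical bound. The last equality, applied when agent $i$ also follows DTS, proves the remark after the theorem. ∎

## B. Proof of Theorem 5.2

Fix an agent and drop its index from bundles, rewards and type coordinates. Put $m=QT/K$ and $W=\sqrt{QKT}$, so that $W=K\sqrt m=QT/\sqrt m$.

Let $\widehat\mu_{k,s}$ be the mean of the first $s$ rewards from item $k$. Define
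$$B_{k,0}=1,\qquad B_{k,s}=\widehat\mu_{k,s}+m^{1/4}s^{-3/4}\quad(s\ge1).$$
Let $n_k(t)$ count the rounds before $t$ in which the agent received item $k$.

### B.1. Regret Decomposition

Draw $o^*\sim M(\theta)$ with fresh randomness, and let $A^*$ be the agent's bundle in it. By Lemma A.1, $o^*$ and $o_t$ have the same distribution given $H_t$. Their expected payments therefore agree. So do the expected sums of the $H_t$-measurable numbers $B_{k,n_k(t)}$ over their bundles. Hence
$$R_i=\mathbb E\sum_t\sum_{k\in A^*}(\theta_k-B_{k,n_k(t)})+\mathbb E\sum_t\sum_{k\in A_t}(B_{k,n_k(t)}-\theta_k).\tag{1}$$

### B.2. The Benchmark Bundle

Let $Z_k=\sup_{s\ge0}(\theta_k-B_{k,s})_+$ and $S_s=s(\theta_k-\widehat\mu_{k,s})$. The term $s=0$ contributes zero. For $2^j\le s<2^{j+1}$,
$$(\theta_k-B_{k,s})_+\le2^{-j}\Big(\max_{r\le2^{j+1}}S_r-a_j\Big)_+,\qquad a_j=(m2^j)^{1/4}.$$
Set $x_j=a_j^2/2^j=\sqrt{m/2^j}$. By the maximal inequality,
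$$\mathbb E[Z_k\mid\theta]\le\sum_{j\ge0}2^{-j}\int_{a_j}^\infty e^{-u^2/2^j}\,du\le\frac{\sqrt\pi}{2\sqrt m}\sum_{j\ge0}x_je^{-x_j}.$$
Since $x_j-x_{j+1}=(1-2^{-1/2})x_j$, the last sum is at most $(1-2^{-1/2})^{-1}\int_0^\infty e^{-x}dx$. Thus $\mathbb E[Z_k\mid\theta]\le3.1/\sqrt m$.

Given $\theta$, the bundle $A^*$ is independent of the rewards, and it has at most $Q$ items. The first term of (1) is therefore at most $3.1\,QT/\sqrt m=3.1\,W$.

### B.3. The Realized Bundles

Write $n_k=n_k(T+1)$, so that $\sum_kn_k\le QT$. The second term of (1) equals
$$\mathbb E\sum_k\sum_{s=0}^{n_k-1}(B_{k,s}-\theta_k).$$
The terms with $s=0$ total at most $\min(K,QT)\le W$. By concavity, the bonuses total at most
$$4m^{1/4}\sum_kn_k^{1/4}\le4K\sqrt m=4W.$$
For the estimation errors, let $\delta=m^{-1/2}$ and use $\widehat\mu_{k,s}-\theta_k\le\delta+(\widehat\mu_{k,s}-\theta_k-\delta)_+$. Hoeffding's inequality gives
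$$\sum_{s\ge1}\mathbb E(\widehat\mu_{k,s}-\theta_k-\delta)_+\le\int_\delta^\infty\sum_{s\ge1}e^{-2su^2}du\le\int_\delta^\infty\frac{du}{2u^2}=\frac1{2\delta}.$$
These errors contribute at most $QT\delta+K/(2\delta)=1.5\,W$. Altogether, $R_i\le9.6\,W$. ∎

## C. Proof of Theorem 5.4

**Environment.** The items are $0,1,\dots,J$. In every round, the two agents must each receive exactly one item, and the items must differ. Under $M$, agent 1 chooses first. Agent 2 values item $0$ at one and every other item at zero.

Let $\Delta=\sqrt{J/T}/24$. With probability $1/2$, agent 1 is *high* and has the same values as agent 2. Otherwise it is *low*. A low agent values item $0$ at $1/2$, a uniformly random item $\sigma\in[J]$ at $1/2+\Delta$, and every other item at $1/2-\Delta$.

Fix a protocol and define three expected fractions of rounds:

- $\alpha$: agent 1 does not receive item $0$, given that it is high;
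- $\beta$: agent 1 receives item $0$, given that it is low;
- $\gamma$: agent 1 receives item $\sigma$, given that it is low.

**The best item is rarely found.** We use the change of measure of Auer et al. (2002). Let $\mathbb P_0$ describe the protocol when agent 1's means are $1/2$ for item $0$ and $1/2-\Delta$ for all other items. Let $n_k$ count the rounds in which it receives item $k$.

The divergence from $\mathbb P_0$ to the run with $\sigma=k$ is
$$\mathbb E_0[n_k]\,\mathrm{kl}(\tfrac12-\Delta,\tfrac12+\Delta)\le18\Delta^2\,\mathbb E_0[n_k].$$
By Pinsker's and Jensen's inequalities,
$$\gamma\le\frac1J+3\Delta\sqrt{T/J}\le\frac14 .$$

**Regret.** Agent 2 can receive item $0$ only when agent 1 does not. Therefore
$$R_1=\frac T2\big[\alpha+\Delta(2-\beta-2\gamma)\big],\qquad R_2\ge\frac T2(\beta-\alpha).$$
Since $\beta\le1$ and $\gamma\le1/4$, we get $R_1\ge\Delta T/4$, which is (a).

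**Gain.** If both regrets are at most $T/24$, then $\alpha\le1/12$ and $\beta\le1/6$. A low agent who follows the protocol earns, on average per round,
$$\tfrac12-\Delta(1-\beta-2\gamma)\le\tfrac12-\Delta/3 .$$
Let agent 1 instead run its prescribed strategy on simulated rewards of the high type. If it is high, its utility is unchanged. If it is low, it earns at least $1/2-\Delta\alpha\ge1/2-\Delta/12$ per round. Hence $G_1\ge\Delta T/8$, which is (b). ∎

## D. BIC Rules

### D.1. Proof of Theorem 6.1

Let $\ell=\ln(K+1)$ and $s=\lceil(T/L)^{2/3}\ell^{1/3}\rceil$. The platform plays the exploration list $s$ times, stopping early if the horizon ends. Each agent then reports one posterior sample $b_i$. The platform draws $o\sim M(b)$ and repeats it in all remaining rounds.

Exploration adds at most $QLs$ to the regret, because $u_i\le Q$ and exploration utilities are nonnegative.

Let $\widehat\mu_k$ be the mean of agent $i$'s first $s$ rewards from item $k$, and draw $o^*\sim M(\theta)$. Given all exploration data, $o$ and $o^*$ have the same distribution. Given $\theta$, the estimate $\widehat\mu$ is unbiased and independent of $o^*$. Therefore
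$$\mathbb E[\widehat\mu(A_i)-p_i]=\mathbb E[\widehat\mu(A_i^*)-p_i^*]=u_i .$$
By the standard bound on the maximum of sub-Gaussian variables, the regret in each remaining round is
$$\mathbb E[(\widehat\mu-\theta_i)(A_i)]\le Q\,\mathbb E\max_k(\widehat\mu_k-\theta_{ik})_+\le Q\sqrt{\ell/(2s)}.$$

A deviator cannot affect exploration. The other agents' reports follow their priors and are independent of the deviator's type and observations. Since $M$ is BIC, the deviator earns at most $u_i$ in each remaining round. Thus
$$\max(R_i,G_i)\le QLs+QT\sqrt{\ell/(2s)}\le3Q(L\ell)^{1/3}T^{2/3},$$
where the last step uses $T\ge L$ and $\ell\ge\ln2$. ∎

### D.2. Proof of Theorem 6.2

**Environment.** Put $V=J^{1/3}T^{2/3}\le T$, $\Delta=V/(64T)$ and $\chi(x)=(-1)^x$. Outcomes are indexed by $(x,y)\in[J]\times\{\pm1\}$. Agent 1's type is indexed by a uniform $\sigma\in[J]$, and agent 2's by an independent uniform $\omega\in\{\pm1\}$. Agent 3's type is known. In outcome $(x,y)$:

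- agent 1 receives item $(x,y)$, with mean $\frac12+\frac18\chi(x)y+\Delta\mathbf 1\{x=\sigma\}$;
- agent 2 receives item $y$, with mean $\mathbf 1\{y=\omega\}$;
- agent 3 receives item $\chi(x)y$, with mean $\frac12-\frac18\chi(x)y$.

The rule selects $(x,y)$ equal to the reported $(\sigma,\omega)$. It is BIC because $\mathbb E\,\omega=0$. Its utilities are $u_1=\frac12+\Delta$, $u_2=1$ and $u_3=\frac12$.

**Low regret forces accurate outcomes.** Suppose every regret is at most $R=V/4096$. Under the prescribed strategies, let
$$a=\mathbb E\sum_t\mathbf 1\{x_t\ne\sigma\},\qquad d=\mathbb E\sum_t\mathbf 1\{y_t\ne\omega\},\qquad z=\mathbb E\sum_t\chi(x_t)y_t .$$
Then $R_1=\Delta a-z/8$, $R_2=d$ and $R_3=z/8$. It follows that
$$a\le2R/\Delta=T/32,\qquad d\le R,\qquad U_1\le T/2+R+\Delta T.\tag{2}$$

**Three runs.** Let $t_0=\lfloor V\rfloor$. Independently draw $\tau$ uniformly from $[t_0]$, a uniform even label $\sigma_{+1}$, and a uniform odd label $\sigma_{-1}$. In each of three runs, agent 1 executes its prescribed strategy on simulated rewards. The runs differ only in which label carries the bonus $\Delta$.

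| Run | Rounds $t\le t_0$ | Rounds $t>t_0$ |
|---|---|---|
| $\mathbb P_1$ | $\sigma_\omega$ | $\sigma_\omega$ |
| $\mathbb P_2$ | $\sigma_\omega$ | $\sigma_{y_\tau}$ |
| $\mathbb P_3$ | none | $\sigma_{y_\tau}$ |

Agent 1 observes $y_\tau$ as part of its item, so $\mathbb P_3$ is a feasible deviation.

Let $F$ be the fraction of rounds with $\chi(x_t)y_t=-1$. The run $\mathbb P_1$ is the prescribed run conditioned on $\chi(\sigma)=\omega$, an event of probability $1/2$. On this event, $\chi(x_t)y_t=-1$ implies $x_t\ne\sigma$ or $y_t\ne\omega$. So
$$\mathbb E_1F\le2(a+d)/T\le\tfrac1{16}+\tfrac1{2048}.$$

The first two runs can be coupled to agree whenever $y_\tau=\omega$. Since $t_0\ge V/2$,
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le2d/t_0\le\tfrac1{1024}.$$

The last two runs use different reward distributions only when $t\le t_0$ and $x_t=\sigma_\omega$. Under $\mathbb P_3$, the first $t_0$ rounds and $\omega$ are independent of $\sigma_{\pm1}$. So this happens with probability at most $2/J$ in each of those rounds. All of agent 1's means lie in $[3/8,3/4]$, and the chain rule gives
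$$\mathrm{KL}(\mathbb P_3\|\mathbb P_2)\le\frac{2t_0}J\cdot\frac{16\Delta^2}3\le\frac1{384}.$$
Hence $\mathrm{TV}(\mathbb P_2,\mathbb P_3)<1/25$.

**Gain.** Adding the three bounds gives $\mathbb E_3F<1/8$. The deviation therefore earns at least
$$\frac T2+\frac T8(1-2\,\mathbb E_3F)\ge\frac T2+\frac{3T}{32}.$$
By (2), $G_1\ge3T/32-T/4096-T/64\ge T/16$. ∎

## E. Proof of Theorem 6.3

**Protocol.** The platform runs DTS itself, using reported rewards in place of true ones. In each round it announces $o_t$. The agents observe their rewards and simultaneously announce vectors $z_i\in\{0,1\}^{A_{i,t}}$.

A *node* $g$ is a public history that ends with an announced outcome. We keep only nodes whose outcomes have positive probability given the preceding reports. Let $\rho_i(\cdot\mid g)$ be the posterior predictive distribution of agent $i$'s rewards at $g$, computed as if its earlier reports were true. It has full support.

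**Factorization.** Fix a mixed strategy $s_i$. Draw agent $i$'s type and rewards, and feed it the outcomes and the other agents' reports along $g$. Let $w_i(g)$ be the probability that it makes its own reports along $g$. Let $w_i(g,z)$ be the probability that it also reports $z$ at $g$. Types, rewards and private randomization are independent across agents, so
$$\mathbb P(g)=c(g)\prod_jw_j(g),\qquad\mathbb P(g,z_i=z)=c(g)\,w_i(g,z)\prod_{j\ne i}w_j(g).\tag{3}$$
Here $c(g)>0$ is the product of the platform's outcome probabilities along $g$.

Call $s_i$ *calibrated* if $w_i(g,z)=w_i(g)\rho_i(z\mid g)$ for all $g$ and $z$. Truthful reporting is calibrated. By induction on the round, all calibrated strategies have the same positive weights.

The same factorization holds before summing over agent $i$'s type and rewards. Hence the joint distribution of its type, its rewards and the public history depends on the other strategies only through their weights. In particular, agent $i$ faces the same decision problem against every calibrated profile.

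**Prices.** Against such a profile, let $U_i(s_i)$ be agent $i$'s expected utility before side payments, and put
$$C_{g,z}(s_i)=\mathbb P(g,z_i=z)-\mathbb P(g)\rho_i(z\mid g).$$
Both are linear on the finite-dimensional simplex of mixed strategies. By (3), $s_i$ is calibrated exactly when every $C_{g,z}(s_i)$ is zero.

Let $s_i^*$ maximize $U_i$ over calibrated strategies. This linear program is feasible and bounded. By duality, there are numbers $\lambda_i(g,z)$ such that $s_i^*$ maximizes
$$U_i(s_i)-\sum_{g,z}\lambda_i(g,z)\,C_{g,z}(s_i)\tag{4}$$
over *all* mixed strategies.

Prescribe $s_i^*$ to agent $i$. When it reports $z$ at $g$, it pays
$$\lambda_i(g,z)-\sum_{z'}\rho_i(z'\mid g)\lambda_i(g,z')$$
to the next agent in cyclic order. Side payments sum to zero by construction.

**Equilibrium.** Agent $i$'s expected outgoing payment is the sum in (4). Its incoming payment comes from a calibrated agent, so by (3) it has mean zero whatever agent $i$ does. Its expected total utility is therefore (4), and $G_i=0$. Under $s_i^*$, its outgoing payment also has mean zero, which proves (c).

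All the $s_i^*$ are calibrated, so the public history has the same distribution as under truthful reporting. Truthful reporting reproduces DTS, and Theorem 5.1 gives (b). Finally, $U_i(s_i^*)$ is at least the utility of truthful reporting. Theorem 5.2 then gives the regret bound in (a). ∎

## F. Proof of Theorem 6.4

**Environment.** Agents $0,1,2$ compete for two items. Each agent receives at most one item, and each item goes to at most one agent. Under $M$, the agents take turns in that order. Each takes its best remaining item of positive value, if there is one.

Let $r_1,r_2$ be independent and uniform on $\{1/2,1\}$, and let $\delta=T^{-2}$. The types are
$$\theta_1=(r_1,0),\qquad\theta_2=(0,r_2),\qquad
\theta_0=\begin{cases}(\frac12,\frac12+\delta)&\text{if }r_1\ge r_2,\\[2pt](\frac12+\delta,\frac12)&\text{otherwise.}\end{cases}$$
Then $u_0=1/2+\delta$ and $u_1+u_2=\mathbb E\max(r_1,r_2)=7/8$.

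**Removing the correlation.** Suppose all regrets and gains are at most $R$. Replace agent $0$'s rewards by fair coins. For every strategy profile, the original and modified runs can be coupled to agree with probability at least $1-T\delta$. Each expected total reward therefore changes by at most $T^2\delta=1$.

Put $R'=R+2$. In the modified run, all gains are at most $R'$, and
$$U_0\ge T/2-R',\qquad U_1+U_2\ge7T/8-2R'.$$

**Imitating the high value.** For $i\in\{1,2\}$, let $h_i$ and $l_i$ be the expected numbers of rounds in which agent $i$ receives item $i$, given $r_i=1$ and $r_i=1/2$ respectively.

In the modified run, the other agents' reward distributions are independent of $r_i$. By simulating the rewards of value one, agent $i$ obtains $h_i$ such rounds whatever its true value. It gains $(h_i-l_i)/4$, so $h_i-l_i\le4R'$. With $X_i=(h_i+l_i)/2$,
$$U_i=\frac{h_i}2+\frac{l_i}4=\frac34X_i+\frac{h_i-l_i}8\le\frac34X_i+\frac{R'}2 .$$

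Agent $0$ receives an item in at least $T-2R'$ rounds in expectation. Only $2T$ items are available over the horizon, so $X_1+X_2\le T+2R'$. Combining these bounds,
$$\frac{7T}8-2R'\le\frac34(T+2R')+R'.$$
Hence $R'\ge T/36$, and $R\ge T/36-2$. ∎
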